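# A short proof of the replica symmetric form of the Hopfield metastate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Hopfield model at low temperature with $\alpha N$ patterns, conditioned on the retrieval of one of them. Bovier and Gayrard showed that for small $\alpha$ its Gibbs measures converge in law to a product measure with Gaussian fields, whose parameters solve the equations of Amit, Gutfreund and Sompolinsky. We give a short, self-contained proof of this theorem, including the identification of the metastate. It uses neither induction over the volume nor self-averaging estimates for the order parameters. Exchangeability of the sites forces every limit point of the order parameters, random or not, to be a fixed point of a contraction of a disc in the plane.

## 1. Introduction

The cavity method predicts that a spin in a disordered mean field model feels the rest of the system only through a Gaussian field. For the Hopfield model [Ho], the mean and variance of this field were found with replicas by Amit, Gutfreund and Sompolinsky [AGS]. Pastur, Shcherbina and Tirozzi [PST] derived their equations under a self-averaging hypothesis, and Talagrand [T1] gave the first unconditional proof. Bovier and Gayrard [BG] then used a local convexity property from [BG1] to determine the limiting law of the Gibbs measures themselves. Their theorem is the subject of this paper.

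Talagrand later obtained finer estimates in a larger domain of parameters [T2], and a textbook account is in [T3, Chapters 4 and 10]. General schemes leading from concentration of overlaps to the law of finitely many spins are given in [WT, MRS]. The free energy has recently been computed for all parameters [ABC+]. We use none of these results.

Let us fix the notation. The $\xi_i^\mu$, $i,\mu\in\mathbb N$, are independent fair signs, with law $\mathbb P$ and expectation $\mathbb E$. Given $M=M(N)$, we put $\xi_i=(\xi_i^1,\dots,\xi_i^M)$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean scalar product and norm, and $\|\cdot\|$ for the operator norm. The overlap vector and the Gibbs measure on $\{-1,1\}^N$ are
$$
m_N(\sigma)=\frac1N\sum_{i=1}^N\sigma_i\xi_i,\qquad \mu_{N,\beta}(\sigma)\propto e^{\beta N|m_N(\sigma)|^2/2}.\tag{1.1}
$$
For $\beta>1$ let $f(x)=\tanh\beta x$, and let $m_*$ be the positive fixed point of $f$. Let $e^\mu$ be the $\mu$-th unit vector. For $s=\pm1$, we denote by $\mu^{(\mu,s)}_{N,\beta,\rho}$ the measure $\mu_{N,\beta}$ conditioned on $|m_N(\sigma)-sm_*e^\mu|\le\rho$. It is defined arbitrarily if this event is empty, and it is extended to $\mathcal S=\{-1,1\}^{\mathbb N}$ by independent fair signs.

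With $g$ a standard Gaussian variable, the replica symmetric equations are
$$
m_1=E_gf(m_1+\sqrt{\alpha r}\,g),\qquad q=E_gf(m_1+\sqrt{\alpha r}\,g)^2,\qquad r=\frac q{(1-\beta+\beta q)^2}.\tag{1.2}
$$
Finally, $\pi_x(\pm1)=e^{\pm x}/(2\cosh x)$ is the law of one spin in the field $x$.

**Theorem 1.1:** *There are numerical constants $c>0$ and $K<\infty$ such that the following holds whenever $\beta>1$, $M(N)/N\to\alpha\ge0$, and*
$$
\alpha\beta<c\,m_*^4,\qquad K\sqrt\alpha/m_*<\rho\le\tfrac34m_*.\tag{1.3}
$$

*(i) The system (1.2) has exactly one solution with $(m_1-m_*)^2+\alpha r\le m_*^2/(2500\beta)$, and this solution has $r>0$.*

*(ii) Fix $(\mu,s)$, and let the $g_i$ be independent standard Gaussian variables, independent of $\xi$. Then, in law,*
$$
\Big(\xi,\ \mu^{(\mu,s)}_{N,\beta,\rho}\Big)\longrightarrow\Big(\xi,\ \bigotimes_{i\in\mathbb N}\pi_{\beta(sm_1\xi_i^\mu+\sqrt{\alpha r}\,g_i)}\Big).\tag{1.4}
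$$

Here $\xi$ carries the product topology and measures on $\mathcal S$ the weak topology. In particular, all finite dimensional marginals converge jointly in law. This is Theorem 1.1 of [BG] in its precise form, Theorems 5.8 and 5.9 there. The second theorem of [BG] follows in a few lines.

**Theorem 1.2:** *If moreover $\alpha>0$, then almost surely every product measure on $\mathcal S$ is a limit point of the sequence $\mu^{(\mu,s)}_{N,\beta,\rho}$.*

**Remark:** The domain in [BG] is $\alpha\le c\min(m_*^4,1/\beta)$ with an unspecified constant; see the remark after their Theorem 3.3. It agrees with (1.3), because $m_*^4/\beta\le\min(m_*^4,1/\beta)\le2m_*^4/\beta$. The radii used there lie between a constant times $\sqrt\alpha/m_*$ and $m_*/\sqrt2$.

The proof in [BG] first shows that three order parameters are self-averaging. It then derives a recursion in $N$, in which $\alpha$ and $\beta$ drift, and concludes with a stability analysis taken from [T1]. The treatment in [T3] also rests on estimates for the fluctuations of the overlaps with respect to the disorder. We let the order parameters be random, and replace these steps by two observations.

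1. By exchangeability, an average over $N$ sites is close to an average over $k$ sites, and the latter can be computed. So every limit in law of the order parameters satisfies (1.2) almost surely.
2. In the variables $(m_1,\sqrt{\alpha r})$, the system (1.2) is the fixed point equation of a contraction.

Two further shortcuts are used. A reflection replaces the comparison of Laplace transforms by which [BG] transfers the conditioning. The oddness of a log-odds ratio shows that the other patterns have small overlaps. The argument gives no rates, and it gives convergence of the order parameters only in probability, which is all the two theorems require.

Several ingredients are not new. The decomposition (3.5), localization, local convexity and the use of the Brascamp–Lieb inequality come from [BG1, BG2, BG]; we prove the versions we need. The second moment computation in Proposition 5.1 is that of [T1] and [BG, Lemma 5.3]. The sum rules (6.3) go back to [PST, T1]. Limits of exchangeable spin arrays are used systematically in [P], and for log-concave measures in [BPS]. Beyond elementary probability we quote three general inequalities, stated as (3.4), (4.1) and (4.3).

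Section 2 interprets (1.4) in terms of metastates and deduces Theorem 1.2. Section 3 reduces the problem to a log-concave measure, and Section 4 draws two consequences. Section 5 computes the marginals and proves Theorem 1.1(ii), assuming that the order parameters converge. Their convergence and part (i) are proved in Section 6.

## 2. Convergence in law and metastates

The Aizenman–Wehr metastate [AW, NS] is obtained by taking the joint limit in law of the disorder and the Gibbs measure, and then conditioning on the disorder. Thus (1.4) says that the metastate $\kappa[\xi]$ is the law of the product measure in (1.4) when $\xi$ is fixed and the $g_i$ are random. Write $\mu_N=\mu^{(\mu,s)}_{N,\beta,\rho}$. For continuous $F$, (1.4) gives
$$
\mathbb E\big[1_{\mathcal A}F(\mu_N)\big]\to\mathbb E\big[1_{\mathcal A}\,\kappa[\xi](F)\big]\tag{2.1}
$$
for all cylinder events $\mathcal A$. By approximation in $L^1$, the same holds for all events determined by $\xi$. The next argument is a standard one for limits of this kind, cf. [R].

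**Proof of Theorem 1.2:** Let $O$ be an open set of measures containing a product measure, and let $F\ge0$ be continuous and positive exactly on $O$. Since $\alpha r>0$, the support of $\kappa[\xi]$ contains all product measures. Hence $\kappa[\xi](F)>0$ for every $\xi$. For $\mathcal A=\{\mu_N\notin O\text{ for all }N\ge n\}$ the left side of (2.1) is eventually zero, so $\mathbb P(\mathcal A)=0$. Let $n$ range over $\mathbb N$, and $O$ over those members of a countable base that contain a product measure. ◇

**Conventions:** We turn to Theorem 1.1. By symmetry we take $(\mu,s)=(1,1)$. We replace $\xi_i$ by $\xi_i^1\xi_i$ and $\sigma_i$ by $\xi_i^1\sigma_i$. This does not change $m_N(\sigma)$, $\xi_i\xi_i^t$ or $|(\xi_i,v)|$. Now $\xi_i^1=1$, and the other entries are independent fair signs, independent of the original first pattern.

Let $B_t$ be the closed ball of radius $t$ around $z_*=m_*e^1$. Fix $a>\alpha$ such that (1.3) still holds with $a$ in place of $\alpha$, and take $N$ so large that $M\le aN$. Put $\ell=\sqrt a/m_*$ and $R=K\ell$. Then
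$$
R<\rho,\qquad \sqrt{a\beta}\le\sqrt c\,m_*^2,\qquad \beta R^2\le K^2c\,m_*^2.\tag{2.2}
$$
The letter $C$ denotes numerical constants that do not depend on $K$ or $c$. The integer $K$ is chosen in Lemma 3.3, and $c$ is then taken small enough. In particular $R\le m_*/(50\sqrt\beta)$. We write $X\simeq Y$ if $|X-Y|\to0$ in $\mathbb P$-probability as $N\to\infty$.

## 3. Localization and convexity of the induced measures

We start with the Curie–Weiss potential $\phi(x)=x^2/2-\beta^{-1}\ln\cosh\beta x$, for which $\phi'(x)=x-f(x)$.

**Lemma 3.1:** *For all real $y$,*
$$
0\le f'(m_*+y)\le1-\tfrac17m_*^2+2\beta m_*^2\,1_{\{|y|>m_*/4\}},\tag{3.1}
$$
$$
\tfrac1{224}m_*^2\big(|m_*+y|-m_*\big)^2\le\phi(m_*+y)-\phi(m_*)\le m_*^2y^2+y^4.\tag{3.2}
$$

**Proof:** Put $t=\beta m_*\ge m_*$, so that $\beta=t\coth t\le1+t^2/3$. For $x\ge\frac34m_*$ we have $\cosh^2\beta x\ge1+9t^2/16$, and so
$$
\phi''(x)=1-f'(x)\ge\frac{11t^2}{48+27t^2}\ge\frac{m_*^2}7.\tag{3.3}
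$$
In particular $\beta(1-m_*^2)=f'(m_*)<1$. Thus $f'\le\beta\le1+\beta m_*^2$ everywhere, and (3.1) follows.

By (3.3), $\phi(x)-\phi(m_*)\ge m_*^2(x-m_*)^2/14$ for $x\ge\frac34m_*$. Since $\phi$ is even and decreases on $[0,m_*]$, this gives the lower bound in (3.2). The upper bound follows from Taylor's formula and $\phi''(x)\le f(x)^2\le\max(x^2,m_*^2)$. ◇

We use the following standard bound [V, Theorem 4.6.1]. If $X$ is an $n\times M$ matrix of independent fair signs and $t\ge0$, then with probability at least $1-2e^{-t^2}$,
$$
\sup_{|u|=1}\big|\,|Xu|-\sqrt n\,\big|\le C(\sqrt M+t).\tag{3.4}
$$
For $S\subset\{1,\dots,N\}$ put $A_S=N^{-1}\sum_{i\in S}\xi_i\xi_i^t$, and let $A=A_{\{1,\dots,N\}}$.

**Lemma 3.2:** *Let $\Omega_N$ be the event that*

*(i) $\|A-1\|\le C\sqrt a$;*

*(ii) $\|A_S\|\le C(a+\sqrt{|S|/N})$ for all $S$;*

*(iii) $N^{-1}\sum_i|(\xi_i,v)|\ge0.55\,|v|$ for all $v\in\mathbb R^M$.*

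*For a suitable $C$, the probability of $\Omega_N^c$ is exponentially small in $N$.*

**Proof:** For (i), take $t^2=aN$ in (3.4). For (ii), there are at most $(e/\delta)^{\delta N}\le e^{2N\sqrt\delta}$ sets of size $\delta N$. Take $t^2=N(a+2\sqrt\delta)$ for each of them. The total probability of failure is at most $2Ne^{-aN}$.

For (iii), let $|u|=1$ and $Y=|(\xi_1,u)|$. Then $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, so $\mathbb EY\ge3^{-1/2}>0.57$ by Hölder's inequality. Hence $\mathbb Ee^{-tY}\le e^{-0.57t+t^2/2}$ for $t\ge0$. Taking $t=0.01$, we see that $N^{-1}\sum_i|(\xi_i,u)|\ge0.56$ outside an event of probability $e^{-N/20000}$. As $a$ is small, a union bound gives this on a $\frac1{200}$-net of the unit sphere with at most $401^M$ points. Under (i) the sum is $2$-Lipschitz in $u$, and (iii) follows. ◇

The event $\Omega_N$ is invariant under permutations of the sites, and on it $\|A\|\le1.02$. In the rest of this section the patterns lie in $\Omega_N$, and all terms $o(1)$ are non-random.

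The Hubbard–Stratonovich coupling is the probability measure
$$
G(\sigma,dz)\propto\exp\Big(-\frac{\beta N}2|z|^2+\beta\sum_{i=1}^N\sigma_i(\xi_i,z)\Big)dz
$$
on $\{-1,1\}^N\times\mathbb R^M$. Under $G$ the spins have law $\mu_{N,\beta}$. The vector $w=z-m_N(\sigma)$ is independent of them, and its coordinates are independent centered Gaussians of variance $1/(\beta N)$. The density of $z$ is proportional to $e^{-\beta N\Phi}$, where
$$
\Phi(z)=\frac{|z|^2}2-\frac1{\beta N}\sum_i\ln\cosh\beta(\xi_i,z)=\frac12\big(z,(1-A)z\big)+\frac1N\sum_i\phi\big((\xi_i,z)\big).\tag{3.5}
$$

**Lemma 3.3:** *If $K$ is large enough, then $G(z\in B_{m_*}\setminus B_R)\le o(1)\,G(z\in B_R)$.*

**Proof:** Write $z=z_*+v$ with $|v|\le m_*$. Put $y_i=(\xi_i,v)$ and $\Psi(v)=\Phi(z)-\phi(m_*)$. Since $A_{11}=1$, the term $\frac12(z,(1-A)z)$ is at most $C\sqrt a\,m_*|v|$ in absolute value.

We have $\big||m_*+y|-m_*\big|\ge|y|-y^2/(2m_*)$, as one checks separately for $y\ge-m_*$ and $y<-m_*$. By Lemma 3.2(iii),
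$$
\frac1N\sum_i\big||m_*+y_i|-m_*\big|\ge0.55|v|-\frac{1.02|v|^2}{2m_*}\ge\frac{|v|}{25}.
$$
Now (3.2) and the Cauchy–Schwarz inequality give, with a numerical $c_0>0$,
$$
\Psi(v)\ge c_0m_*^2|v|^2-C\sqrt a\,m_*|v|=a\big(c_0|v/\ell|^2-C|v/\ell|\big).\tag{3.6}
$$

Next let $v$ be uniform on $\{|v|\le\ell\}$. Its law is invariant under sign changes of the coordinates, so $y_i^2$ and $y_i^4$ have means at most $\ell^2$ and $3\ell^4$. By (3.2) and $\ell\le m_*$, the mean of $\Psi$ is at most $Ca$. Jensen's inequality yields
$$
\int_{|v|\le\ell}e^{-\beta N\Psi(v)}dv\ge\operatorname{vol}(B_\ell)\,e^{-C\beta aN}.
$$
The shell $j\ell<|v|\le(j+1)\ell$ has volume at most $(j+1)^M\operatorname{vol}(B_\ell)\le e^{aNj}\operatorname{vol}(B_\ell)$. By (3.6), the ratio of the two probabilities is therefore at most
$$
\sum_{j\ge K}\exp\big(aNj-\beta aN(c_0j^2-Cj)\big)\le\sum_{j\ge K}e^{-aNj}=o(1),
$$
provided $c_0K\ge C+2$. ◇

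We can now move the conditioning from $\sigma$ to $z$. Put $\mathcal E=\{m_N(\sigma)\in B_\rho\}$ and $\mathcal E'=\{z\in B_R\}$.

**Proposition 3.4:** *For large $N$ we have $G(\mathcal E)>0$, and the total variation distance between $G(\cdot\,|\,\mathcal E)$ and $G(\cdot\,|\,\mathcal E')$ is $o(1)$.*

**Proof:** Let $p=G(z\in B_{m_*}\setminus B_R)$. Since $\rho\le\frac34m_*$ and $w$ is independent of $\sigma$,
$$
G(\mathcal E\setminus\mathcal E')\le p+G(\mathcal E)\,G(|w|>m_*/4).
$$
The last factor is $o(1)$, because $|w|^2\to\alpha/\beta<m_*^2/16$ in probability.

If $m_N(\sigma)\notin B_\rho$, some hyperplane tangent to $B_R$ separates $m_N(\sigma)$ from $B_R$. Reflection in it moves every point of $B_R$ closer to $m_N(\sigma)$, and so increases the conditional density of $z$ given $\sigma$. It maps the interior of $B_R$ into $B_{3R}\setminus B_R\subset B_{m_*}\setminus B_R$. Hence $G(\mathcal E'\setminus\mathcal E)\le p$.

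By Lemma 3.3, $G(\mathcal E\triangle\mathcal E')\le o(1)\big(G(\mathcal E)+G(\mathcal E')\big)$. Since $G(\mathcal E')>0$, both claims follow. ◇

**Lemma 3.5:** *For all $z\in B_R$,*
$$
\Big\|\frac1N\sum_if'\big((\xi_i,z)\big)\,\xi_i\xi_i^t\Big\|\le1-\frac{m_*^2}{10}.
$$

**Proof:** Let $v=z-z_*$ and $S=\{i:|(\xi_i,v)|>m_*/4\}$. Then
$$
\frac{|S|}N\cdot\frac{m_*^2}{16}\le(v,A_Sv)\le\|A_S\|R^2.
$$
Inserting this in Lemma 3.2(ii) gives $\|A_S\|\le Ca+C\|A_S\|^{1/2}R/m_*$. Hence $\|A_S\|\le C(a+R^2/m_*^2)\le CK^2c/\beta$, by (2.2). By (3.1), the norm in question is at most
$$
\big(1-\tfrac17m_*^2\big)\|A\|+2\beta m_*^2\|A_S\|\le1-m_*^2\big(\tfrac17-C\sqrt c-CK^2c\big).
$$
This proves the lemma for small $c$. ◇

## 4. Two consequences of convexity

From now on $\langle\cdot\rangle$ denotes expectation under $G(\cdot\,|\,z\in B_R)$. We put
$$
b=\langle z\rangle,\qquad T=\sum_{\mu\ge2}b_\mu^2,\qquad U=\langle|z-b|^2\rangle.
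$$
The order parameters are the bounded random variables $b_1$, $T$ and $U$. For $k\ge0$, let $\nu_k$ be the probability measure on $B_R$ with density proportional to
$$
e^{-\beta N|z|^2/2}\prod_{k<i\le N}\cosh\beta(\xi_i,z).
$$
Thus $\nu_0$ is the law of $z$ under $\langle\cdot\rangle$, and $\nu_k$ does not depend on $\xi_1,\dots,\xi_k$. The values of $N$, $M$ and $\beta$ are the same for all $k$.

The Brascamp–Lieb inequality ([BL]; see [BoL, Section 2] for convex domains) implies the following. Let $\nu\propto e^{-V}dz$ be a probability measure on an open convex set, on which $V$ is $C^2$ and $\nabla^2V\ge\lambda>0$. Then for smooth $F$,
$$
\operatorname{Var}_\nu F\le\lambda^{-1}\nu\big(|\nabla F|^2\big).\tag{4.1}
$$
Since $f'\ge0$, Lemma 3.5 remains true when terms are dropped from the sum. So on $\Omega_N$, with $L=10/(\beta m_*^2)$,
$$
\operatorname{Var}_{\nu_k}F\le\frac LN\,\nu_k\big(|\nabla F|^2\big).\tag{4.2}
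$$
The same holds after tilting $\nu_k$ by the exponential of a linear function.

We also recall the bounded differences inequality [McD]. If a function $\Delta$ of $N$ independent variables changes by at most $d$ when one variable is changed, then
$$
\mathbb P\big(|\Delta-\mathbb E\Delta|\ge x\big)\le2e^{-2x^2/(Nd^2)}.\tag{4.3}
$$

**Lemma 4.1:** $\max_{\mu\ge2}|b_\mu|\simeq0$.

**Proof:** For $\mu\ge2$ put $\Delta_\mu=\ln\nu_0(z_\mu>0)-\ln\nu_0(z_\mu<0)$, and fix all patterns except $\xi^\mu$. The ball $B_R$ is symmetric in $z_\mu$, so $\Delta_\mu$ is an odd function of $\xi^\mu$ and has mean zero. Flipping one $\xi_i^\mu$ changes it by at most $4\beta$, because $|z_\mu|\le1$. By (4.3) and a union bound, $\max_\mu|\Delta_\mu|\le N^{3/4}$ with probability tending to one.

On $\Omega_N$, the tilted form of (4.2) bounds the second derivative of $t\mapsto\ln\nu_0(e^{tz_\mu})$ by $L/N$. By Chernoff's bound, one of the half spaces $\{\pm z_\mu>0\}$ has mass at most $e^{-Nb_\mu^2/(2L)}$. Both have mass at least $\frac12e^{-|\Delta_\mu|}$. Hence $b_\mu^2\le2L(|\Delta_\mu|+\ln2)/N$. ◇

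## 5. The marginals of the Gibbs measures

Fix $k\ge1$. Define $b'$, $T'$, $U'$ as $b$, $T$, $U$, with $\nu_k$ in place of $\nu_0$. The cavity fields are $h_i=(\xi_i,b')$, $i\le k$. They are tight, since $\mathbb Eh_i^2=\mathbb E|b'|^2\le4$.

**Proposition 5.1:** *We have $b\simeq b'$ and $U\simeq U'$. Moreover, for $\varepsilon\in\{-1,1\}^k$ and $i\le k$,*
$$
\big\langle1_{\{(\sigma_1,\dots,\sigma_k)=\varepsilon\}}\big\rangle\simeq\prod_{j\le k}\pi_{\beta h_j}(\varepsilon_j),\tag{5.1}
$$
$$
\big\langle(\xi_i,z)\,\big|\,(\sigma_1,\dots,\sigma_k)=\varepsilon\big\rangle\simeq h_i+\beta U\varepsilon_i.\tag{5.2}
$$

**Proof:** Put $y=z-b'$, so that $|y|\le2R\le1$. For $t\in\mathbb R^k$ let
$$
\Lambda(t)=\nu_k\Big(\exp\sum_{i\le k}t_i(\xi_i,y)\Big).
$$
By Jensen's inequality, $\Lambda\ge1$. We first show that for fixed $t$,
$$
\ln\Lambda(t)\simeq\tfrac12U'|t|^2,\qquad\partial_i\ln\Lambda(t)\simeq U't_i.\tag{5.3}
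$$

The event that $\nu_k$ satisfies (4.2) for all $F$ contains $\Omega_N$ and depends only on $(\xi_i)_{i>k}$. Fix these variables in that event, and let $\mathbb E'$ be the average over $\xi_1,\dots,\xi_k$. Let $\tilde y$ be an independent copy of $y$. Applying (4.2) to $y_\mu$, $y_\mu^2$, $|y|^2$ and $(y,\tilde y)$ gives
$$
\nu_k(y_\mu^2)\le\frac LN,\quad\nu_k(y_\mu^4)\le\frac{5L^2}{N^2},\quad\operatorname{Var}_{\nu_k}|y|^2\le\frac{4L}N,\quad\nu_k^{\otimes2}\big((y,\tilde y)^2\big)\le\frac LN.\tag{5.4}
$$
For $x\in\mathbb R^M$ of bounded norm,
$$
\mathbb E'e^{(\xi_i,x)}=e^{x_1}\prod_{\mu\ge2}\cosh x_\mu=\exp\Big(\tfrac12|x|^2+O\big(|x_1|+\textstyle\sum_\mu x_\mu^4\big)\Big).
$$
Take $x=t_iy+\tilde t_i\tilde y$, multiply over $i\le k$, and integrate over $y$ and $\tilde y$. The exponent is bounded, so (5.4) yields
$$
\mathbb E'\big[\Lambda(t)\Lambda(\tilde t)\big]=e^{U'(|t|^2+|\tilde t|^2)/2}+O(N^{-1/2}),
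$$
with a constant depending only on $\beta,k,t,\tilde t$. The cases $\tilde t=0$ and $\tilde t=t$, with Chebyshev's inequality, prove the first half of (5.3). Since $\ln\Lambda$ is convex, $\partial_i\ln\Lambda(t)$ lies between the difference quotients with steps $\pm\delta$. These are $\simeq U'(t_i\pm\delta/2)$ for every $\delta>0$, which proves the second half.

Under $\langle\cdot\rangle$, the joint law of the first $k$ spins and $z$ is proportional to
$$
e^{\beta\sum_{i\le k}\varepsilon_ih_i}\ e^{\beta\sum_{i\le k}\varepsilon_i(\xi_i,y)}\,\nu_k(dz).
$$
So the weight of $\varepsilon$ is proportional to $e^{\beta\sum\varepsilon_ih_i}\Lambda(\beta\varepsilon)$. As $|\varepsilon|^2=k$ for all $\varepsilon$, (5.3) gives (5.1). The left side of (5.2) equals $h_i+(\partial_i\ln\Lambda)(\beta\varepsilon)\simeq h_i+\beta U'\varepsilon_i$.

Finally, given $\varepsilon$, the density of $z$ with respect to $\nu_k$ has second moment at most $\Lambda(2\beta\varepsilon)$. The measure $\nu_0$ is a mixture of these conditional laws. By the Cauchy–Schwarz inequality and (4.2), on $\Omega_N$,
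$$
\sup_{F:\,|\nabla F|\le1}|\nu_0(F)-\nu_k(F)|^2\le\frac LN\max_\varepsilon\Lambda(2\beta\varepsilon).
$$
The right side is $\simeq0$ by (5.3). Linear $F$ give $b\simeq b'$, and then $F=|z|^2/4$ gives $U\simeq U'$. This also completes the proof of (5.2). ◇

**Lemma 5.2:** *Suppose that along a subsequence $(b_1,\sqrt T,U)$ converges in law to a possibly random vector $(m,\tau,u)$. Then along this subsequence, in law,*
$$
(b_1,\sqrt T,U,h_1,\dots,h_k)\to(m,\tau,u,\,m+\tau g_1,\dots,m+\tau g_k),
$$
*where the $g_i$ are independent standard Gaussians, independent of $(m,\tau,u)$. The vector on the left is asymptotically independent of the original pattern entries $\xi_i^\mu$, $i,\mu\le k$.*

**Proof:** By Proposition 5.1 and Lemma 4.1, $\max_{\mu\ge2}|b'_\mu|\simeq0$. We may therefore replace $(b_1,T,U)$ by $(b_1',T',U')$, and $h_i$ by $h_i'=b_1'+\sum_{\mu>k}\xi_i^\mu b_\mu'$. The new vector is exactly independent of the entries in question. Given $(\xi_i)_{i>k}$, the $h_i'$ are independent, with characteristic function
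$$
e^{\mathrm itb_1'}\prod_{\mu>k}\cos(tb_\mu')\simeq e^{\mathrm itb_1'-t^2T'/2}.
$$
Here we used $|\cos x-e^{-x^2/2}|\le x^4$. Hence the joint characteristic functions converge to the stated limit. ◇

**Proof of Theorem 1.1(ii):** Proposition 6.2 below shows that $(b_1,\sqrt T)\simeq(m_1,\sqrt{\alpha r})$. Since $U$ is bounded, every subsequence has a further subsequence to which Lemma 5.2 applies. So $(h_i)_{i\le k}$ converges in law to $(m_1+\sqrt{\alpha r}\,g_i)_{i\le k}$, and is asymptotically independent of the original $\xi_i^\mu$, $i,\mu\le k$. By Proposition 3.4 and (5.1), the marginal of $\mu^{(1,1)}_{N,\beta,\rho}$ on the first $k$ spins is $\simeq\bigotimes_{i\le k}\pi_{\beta h_i}$.

Returning to the original variables multiplies the $i$-th field by $\xi_i^1$. The variables $\xi_i^1g_i$ are again independent standard Gaussians, independent of $\xi$. As $k$ is arbitrary, (1.4) follows. ◇

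## 6. Exchangeability and the replica symmetric equations

Let $D\subset\mathbb R^2$ be the closed disc of radius $m_*/(50\sqrt\beta)$ around $(m_*,0)$. Since $b\in B_R$, we always have $(b_1,\sqrt T)\in D$. For $(m,\tau)\in D$ put
$$
H=m+\tau g,\qquad q=E_gf(H)^2,\qquad d=1-E_gf'(H)=1-\beta+\beta q.
$$

**Lemma 6.1:** *We have $d>0$ on $D$, and exactly one point of $D$ satisfies*
$$
m=E_gf(H),\qquad\tau d=\sqrt{\alpha q}.\tag{6.1}
$$

**Proof:** Gaussian integration by parts gives $E_g[gf(H)]=\tau(1-d)$. So (6.1) is the fixed point equation of the map
$$
\Gamma(m,\tau)=\big(E_gf(H),\ E_g[gf(H)]\big)+\big(0,\ \sqrt\alpha\,\|f(H)\|_{L^2}\big).
$$
Let $Y=x_1+x_2g$ with $x_1^2+x_2^2=1$. By (3.1), $f'(H)\le1-m_*^2/7+32\beta(H-m_*)^2$. Every Gaussian variable $Z$, centered or not, satisfies $EZ^4\le3(EZ^2)^2$. By the Cauchy–Schwarz inequality, on $D$,
$$
0\le E_g\big[f'(H)Y^2\big]\le1-\frac{m_*^2}7+96\beta\big((m-m_*)^2+\tau^2\big)\le1-\frac{m_*^2}{10}.\tag{6.2}
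$$
Taking $Y=1$ gives $d>0$.

The Jacobian of the first summand of $\Gamma$ is symmetric, with quadratic form $E_g[f'(H)Y^2]$. This summand is thus $(1-m_*^2/10)$-Lipschitz on $D$. Since $f'^2\le\beta f'$, (6.2) also gives $\|f'(H)Y\|_{L^2}\le\sqrt\beta$. So the second summand is $\sqrt{\alpha\beta}$-Lipschitz.

We may assume $\sqrt{\alpha\beta}\le m_*^2/1000$. Then $\Gamma$ is $(1-m_*^2/20)$-Lipschitz. It moves the center of $D$ by $\sqrt\alpha\,m_*$, which is at most $m_*^2/20$ times the radius. Hence $\Gamma$ is a contraction of $D$ into itself. ◇

With $r=q/d^2$ and $\tau=\sqrt{\alpha r}$, the equations (6.1) are the same as (1.2). Also $q\ge m^2>0$ at the solution. This proves Theorem 1.1(i).

**Proposition 6.2:** $(b_1,\sqrt T)\simeq(m_1,\sqrt{\alpha r})$.

**Proof:** Attach to each site $i\le N$ the vector
$$
X_i=\Big(\langle\sigma_i\rangle,\ \ \langle\sigma_i\rangle(\xi_i,b),\ \ \big\langle\sigma_i(\xi_i,z-b)\big\rangle\Big)\in\mathbb R^3.
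$$
We compute its average over all sites and over the first $k$ sites, and compare the results.

*The average over all sites.* Since $N^{-1}\sum_i\sigma_i\xi_i=z-w$,
$$
\bar X:=\frac1N\sum_{i\le N}X_i=\Big(b_1-\langle w_1\rangle,\ \ |b|^2-\langle(w,b)\rangle,\ \ U-\big\langle|w|^2+(w,m_N(\sigma)-b)\big\rangle\Big).
$$
On $\Omega_N$ we have $|m_N(\sigma)|\le\|A\|^{1/2}\le2$ and $|b|\le2$. Under $G(\cdot\,|\,\mathcal E)$, the vector $w$ is still Gaussian and independent of $\sigma$. So $w_1$, $(w,b)$, $(w,m_N(\sigma))$ and $|w|^2-\alpha/\beta$ tend to zero in probability under that measure, uniformly on $\Omega_N$. By Proposition 3.4 the same holds under $\langle\cdot\rangle$, where they are bounded because $|w|\le4$. Therefore
$$
\bar X\simeq\big(b_1,\ b_1^2+T,\ U-\alpha/\beta\big).\tag{6.3}
$$

*The first $k$ sites.* For fixed $k$ and $i\le k$, (5.1) gives $\langle\sigma_i\rangle\simeq f(h_i)$. By (5.2),
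$$
(\xi_i,b)\simeq h_i+\beta U\langle\sigma_i\rangle,\qquad\langle\sigma_i(\xi_i,z)\rangle\simeq h_i\langle\sigma_i\rangle+\beta U.
$$
As $h_i$ is tight, we obtain
$$
X_i\simeq\psi(h_i,U),\qquad\psi(h,u):=\Big(f(h),\ \ hf(h)+\beta uf(h)^2,\ \ \beta u\big(1-f(h)^2\big)\Big).\tag{6.4}
$$

*Comparison.* On $\Omega_N$,
$$
\frac1N\sum_i|X_i|^2\le1+(b,Ab)+\big\langle(z-b,A(z-b))\big\rangle\le C.
$$
The vectors $Y_i=(X_i-\bar X)1_{\Omega_N}$, $i\le N$, are exchangeable, so $\mathbb E|Y_1|^2\le C$. Their sum is zero, so $\mathbb E(Y_1,Y_2)\le0$. Consequently
$$
\mathbb E\Big|\frac1k\sum_{i\le k}Y_i\Big|^2\le\frac Ck.\tag{6.5}
$$

Let $(m,\tau,u)$ be any subsequential limit in law of the bounded vectors $(b_1,\sqrt T,U)$. Then $(m,\tau)\in D$ and $\tau\ge0$. We pass to the limit in (6.5), using (6.3), (6.4), Lemma 5.2 and Fatou's lemma for convergence in law:
$$
\mathbb E\Big|\frac1k\sum_{i\le k}\psi(m+\tau g_i,u)-\big(m,\ m^2+\tau^2,\ u-\alpha/\beta\big)\Big|^2\le\frac Ck.
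$$
By Jensen's inequality, the bound persists when the $g_i$ are integrated out inside the norm. The left side then no longer depends on $k$, so it vanishes. Thus, almost surely,
$$
m=E_gf(H),\qquad m^2+\tau^2=E_g[Hf(H)]+\beta uq,\qquad u-\alpha/\beta=\beta u(1-q).
$$
By the first equation and integration by parts, $E_g[Hf(H)]=m^2+\tau^2(1-d)$. The other two equations become
$$
\tau^2d=\beta uq,\qquad\beta ud=\alpha.
$$
Hence $\tau^2d^2=\alpha q$. Since $\tau\ge0$ and $d>0$, the point $(m,\tau)$ solves (6.1). By Lemma 6.1 it equals $(m_1,\sqrt{\alpha r})$ almost surely. Every subsequential limit of $(b_1,\sqrt T)$ is therefore this constant. This proves the proposition and completes the proof of Theorem 1.1. ◇
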